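# Multi-Agent Lipschitz Bandits without Communication: Keeping Apart Costs Two Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $N$ players repeatedly chooses points of $[0,1]^d$, $d\ge2$, to collect an unknown Lipschitz reward. Players within distance $\rho$ of each other earn nothing. If the players may signal through collisions, they can attain the single-player regret rate $T^{(d+1)/(d+2)}$ against the best separated placement. We show that without communication or shared randomness, the best exponent valid for all team sizes is exactly $(d+3)/(d+4)$, the single-player exponent in dimension $d+2$. A deterministic protocol attains it and, with high probability, never collides. With $\gamma\log_2T$ shared random bits, $\gamma\le1/(d+3)$, the exponent is exactly $(d+3-\gamma)/(d+4)$. For $N\ge4d+1$, even unlimited shared randomness and a polynomially long initial coordination stage cannot restore the single-player rate. All results hold for every collision radius $\rho\le1/(4N)$.

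## 1 INTRODUCTION

Transmitters, survey drones and mobile sensors interfere when they come too close together. A team of such devices has to find the valuable parts of an unknown field and spread out over them. The best arrangement often presses neighbors against the interference radius, so whether one device can move depends on what the others believe.

Chakraborty et al. (2026) introduced multi-agent Lipschitz bandits to study such problems. They sought a communication-free protocol that coordinates once, at a cost polylogarithmic in the horizon $T$, and then learns at the single-player rate $\tilde O(T^{(d+1)/(d+2)})$. For distance-threshold collisions, their guarantee is relative to a fixed family of safe balls. They note that this benchmark need not be close to the best $\rho$-separated placement.

Rege et al. (2026) obtained the single-player exponent against the best separated placement. Their players exchange reward statistics through deliberate collisions, in up to $\tilde O(T^{d/(d+2)})$ episodes. This leaves the original question open for the true benchmark: what can the team achieve without communicating? With finitely many arms and shared randomness, communication does not affect the exponent (Bubeck et al., 2021). Bubeck and Budzinski (2020, §1.2) asked whether the shared randomness is needed.

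We answer both questions in the Lipschitz model. The table gives the best regret exponent that holds for all team sizes.

| Available to the players | Exponent | $d=2$ |
|---|---|---|
| Collision messages (Rege et al., 2026) | $\frac{d+1}{d+2}$ | $3/4$ |
| Unlimited shared randomness | above $\frac{d+1}{d+2}$, at most $\frac{d+2}{d+3}$ | in $[16/21,\,4/5]$ |
| $\gamma\log_2T$ shared bits, $\gamma\le\frac1{d+3}$ | $\frac{d+3-\gamma}{d+4}$ | $(5-\gamma)/6$ |
| Private randomness only | $\frac{d+3}{d+4}$ | $5/6$ |

There are three contributions. First, we give a collision-free protocol attaining the upper bounds in the last three rows, with no gap assumption. Second, we prove lower bounds whose exponents are within $O(1/N)$ of the last two rows. Chains of touching players force the team to agree on every digit of one player's position, and a volume argument bounds the cost of that agreement. Third, we show that no protocol that coordinates briefly and then stops communicating can reach the single-player rate. This already holds for nine players in the plane.

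## 2 PRELIMINARIES

### 2.1 Lipschitz Bandits

A single player who uses a grid of mesh $\delta$ faces $K\asymp\delta^{-d}$ arms and pays about $T\delta+\sqrt{KT}$. Optimizing $\delta$ gives the minimax exponent $(d+1)/(d+2)$ (Kleinberg et al., 2019). We will see that a team which cannot communicate pays about $T\delta+\sqrt{KT}/\delta$. The factor $1/\delta$ accounts for the two extra dimensions.

### 2.2 Standard Tools

We use Hoeffding's inequality, Brouwer's fixed-point theorem, Hadamard's determinant inequality, and the following facts.

**(F1)** If the $\omega(x)$ are independent standard Gumbel variables on a finite set, then $x$ maximizes $v+\lambda\omega$ with probability proportional to $e^{v(x)/\lambda}$.

**(F2)** Let two Bernoulli instances have means in $[1/4,3/4]$. Suppose they differ by at most $\varepsilon$, and only on a set sampled at most $n$ times in expectation under the first. Then the two laws of the history are within total variation $\sqrt{3n\varepsilon^2}$. This follows from the divergence chain rule and Pinsker's inequality (Lattimore and Szepesvári, 2020, Chapters 14–15).

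**(F3)** A $C^1$ map $F$ from an open set $\Theta\subset\mathbb R^J$ to $\mathbb R^J$ satisfies $\operatorname{vol}F(\Theta)\le\int_\Theta|\det DF|$.

## 3 PROBLEM SETUP AND BENCHMARKS

### 3.1 Actions, Rewards, and Collisions

Fix $d\ge2$, $N\ge2$, $L>0$ and $0<\rho\le1/(4N)$. Constants $c,C$ and asymptotic notation may depend on these four parameters, and $T$ is sufficiently large in terms of them.

The unknown mean $\mu:\mathcal X=[0,1]^d\to[0,1]$ is $L$-Lipschitz in the Euclidean norm. In round $t$, player $j$ chooses $X_t^{(j)}\in\mathcal X$. She *collides* if another player is at distance at most $\rho$. Otherwise she receives and observes an independent reward in $[0,1]$ with mean $\mu(X_t^{(j)})$, whose law depends only on the point.

A *placement* $x\in\mathcal X^N$ is *feasible* if nobody collides. Its payoff $f_\mu(x)$ is the sum of $\mu(x_j)$ over the players who do not collide.

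### 3.2 Communication-Free Protocols

Players know the parameters, the horizon and their own indices. They have independent private randomness and a common *seed* $\sigma$, uniform on $[Q]$. Thus $Q=1$ means no shared randomness.

Observable collisions form a communication channel. There are two standard ways to exclude its use (Bubeck and Budzinski, 2020; Liu and Sellke, 2022).

- **Silent feedback.** A colliding player earns nothing but still observes an independent sample at her point.
- **Collision-free play.** A colliding player observes $\bot$, as in Chakraborty et al. (2026). On every instance, the protocol must avoid all collisions with probability at least $1-1/T$.

We call a protocol of either kind *communication-free*. All our bounds hold under both definitions. Indeed, a collision-free protocol can be run under silent feedback. The two runs agree until the first collision, so their regrets differ by at most $N$. It therefore suffices to prove upper bounds for collision-free play and lower bounds for silent feedback.

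### 3.3 Performance Benchmark

Let $\mathrm{OPT}(\mu)$ be the supremum of $f_\mu$ over all feasible placements. The regret is
$$R(T)=T\cdot\mathrm{OPT}(\mu)-\mathbb E\sum_{t=1}^Tf_\mu(X_t).$$
Write $R^*(T,Q)$ for the infimum, over communication-free protocols, of the worst-case regret.

## 4 OUR APPROACH: A TWO-PHASE COLLISION-FREE PROTOCOL

Time is divided into *blocks* of $N$ rounds. At the start of a block, each player privately selects a placement $y$. In the $i$-th round of the block, player $j$ plays $y_{i+j \bmod N}$. If all select the same feasible placement, everyone samples each of its points.

- **PHASE I: SURVEY.** Following a public schedule, every player estimates $\mu$ on a grid.
- **PHASE II: GRADED COMMITMENT.** In each block, players rank the grid placements by estimated value plus a public offset. Each placement has a public route from a home placement, with one point moving per step. A player advances along the route of her favorite according to the strength of her evidence.

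The evidence levels keep any two players within one step of each other on the same route. The offsets ensure that in most blocks everyone reaches its end. Throughout, the resolution is
$$\delta=\max\{(QT)^{-1/(d+4)},\;T^{-1/(d+3)}\}.$$

## 5 PHASE I: SURVEYING A GRID

### 5.1 Grid and Routes

**Lemma 5.1 (Grid).** *There is a set $\mathcal A\subset\mathcal X$ of $K=O(\delta^{-d})$ arms such that the set $\mathcal C$ of feasible placements in $\mathcal A^N$ satisfies $\max_{\mathcal C}f_\mu\ge\mathrm{OPT}(\mu)-C\delta$ for every $\mu$.*

**Lemma 5.2 (Routes).** *Let $D=2N$. There is a home placement $x^{\rm home}$ such that every feasible $x$ has a route $x^{\rm home}=x^0,x^1,\dots,x^D=x$ of feasible placements in which consecutive terms differ in at most one point. Moreover, every point of $\mathcal X$ occurs in some feasible placement.*

### 5.2 Phase I Protocol and Guarantee

Let $n_0=\lceil\delta^{-2}\rceil$. For each arm $a$, the team spends $n_0$ blocks on a fixed feasible placement containing $a$. Player $j$ stores the mean $v_j(a)$ of her first $n_0$ samples of $a$.

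Let $\mathcal V=\{0,1/T,\dots,1\}^{\mathcal A}$, and let $v^*\in\mathcal V$ be $\mu|_{\mathcal A}$ rounded down. Regard each player's samples at each arm as drawn in advance.

**Lemma 5.3 (Clean Event).** *With probability at least $1-1/T$, for every player, every arm $a$ and every $n\le T$, the mean of the first $n$ samples is within $2\sqrt{\log T/n}$ of $v^*(a)$.*

Call this event $\mathcal E$. The three lemmas are proved in Appendix B.

## 6 PHASE II: GRADED COMMITMENT

### 6.1 Phase II Protocol

Put $\operatorname{rad}(n)=2\sqrt{\log T/(n_0+n)}$ and $\varepsilon_0=N\operatorname{rad}(0)$. Block $b$ of this phase has a public offset $G_{\sigma,b}:\mathcal C\to\mathbb R$, chosen in Proposition 6.2. For $v\in\mathbb R^{\mathcal A}$, write $v(x)=\sum_iv(x_i)$ and
$$\operatorname{gap}_b^v(x,y)=v(x)+G_{\sigma,b}(x)-v(y)-G_{\sigma,b}(y).$$
We say that $x$ *leads by $s$ under $v$* in block $b$ if this gap exceeds $s$ for all $y\in\mathcal C\setminus\{x\}$.

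At the start of block $b$, player $j$ has current empirical means $\hat v_j$. For each level $h\in[D+1]$, let $c_{j,h}(a)$ count the earlier Phase II blocks in which some placement containing $a$ led by $4(D+1+h)\varepsilon_0$ under her *stored* estimate $v_j$. Define the width
$$w_{j,h}(x)=\sum_i\operatorname{rad}(c_{j,h}(x_i))\le\varepsilon_0 .$$
She *certifies $x$ at level $h$* if
$$\operatorname{gap}_b^{\hat v_j}(x,y)>2h\,\big(w_{j,h}(x)+w_{j,h}(y)\big)\qquad\text{for all }y\ne x.\tag{1}$$
Only the unique maximizer of $\hat v_j+G_{\sigma,b}$ can be certified. If $h$ is the highest level at which she certifies it, she selects the placement $x^{h-1}$ on its route. If she certifies nothing, she selects $x^{\rm home}$.

### 6.2 Phase II Guarantees

Put $M=4D+5$. For $v\in\mathcal V$, let $c_b^v(a)$ count the blocks before $b$ in which a placement containing $a$ led by $2M\varepsilon_0$ under $v$. Set $w_b^v(x)=\sum_i\operatorname{rad}(c_b^v(x_i))$. Block $b$ is *clear for $v$* if some $x$ satisfies
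$$\operatorname{gap}_b^v(x,y)>M\big(w_b^v(x)+w_b^v(y)\big)\qquad\text{for all }y\neq x.$$
Otherwise it is *contested*. These definitions do not involve the samples.

**Proposition 6.1 (Safety and Agreement).** *On $\mathcal E$, for any offsets, no collision occurs. In every block that is clear for $v^*$, all players select the maximizer of $v^*+G_{\sigma,b}$.*

**Proposition 6.2 (Good Offsets).** *Let $Q\le T$. There are offsets with $|G_{\sigma,b}(x)|\le C\delta\log^{5/2}T$ such that, for every $v\in\mathcal V$, the number of contested blocks $b\le T$, averaged over $\sigma\in[Q]$, is at most*
$$C\Big(K\log T+\delta^{-1}\sqrt{T\,(1+Q^{-1}K\log T)}\Big).$$

Both proofs are in Appendix C.

## 7 END-TO-END REGRET GUARANTEES

**Theorem 7.1 (Gap-Free Regret without Collisions).** *For every $Q\ge1$ there is a collision-free protocol, deterministic given the seed, such that on every instance*
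$$R(T)\le C\Big(T\,(QT)^{-\frac1{d+4}}+T^{\frac{d+2}{d+3}}\Big)\log^{5/2}T .$$
*In particular, a deterministic protocol has regret $\tilde O(T^{(d+3)/(d+4)})$.*

**Corollary 7.2 (A Few Collisions).** *If collisions are observable, regret $\tilde O(T^{(d+2)/(d+3)})$ is attainable without a seed by a protocol that, with probability at least $1-1/T$, collides in exactly $N-1$ rounds.*

See Appendix D. For $N\ge6d+1$, Theorem 8.2 shows that forbidding these $N-1$ collisions increases regret by a power of $T$.

## 8 MINIMAX LOWER BOUNDS

From now on, $m=\lfloor(N-1)/(2d)\rfloor\ge1$ and rewards are Bernoulli.

### 8.1 Many Optima Separated by High Barriers

At accuracy $s$, a Lipschitz function has about $s^{-d}$ degrees of freedom. One might expect confusion between neighboring ones to cost only $O(s)$. Appendix E shows that the collision constraint can attach each of them to a separate team formation, with barriers of height about $s^{1/m}$ between formations.

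Call $\Psi:\mathbb R^d\to[-1,1]$ *admissible* if it is $\frac12$-Lipschitz in $\ell_\infty$. Below, $\operatorname{dist}$ is the $\ell_\infty$ distance.

**Proposition 8.1 (Hard Instances).** *There is a constant $\kappa\in(0,1]$ with the following property. For an integer $B\ge2$, put $r=1/(2B)$ and $s=r^m$. There exist*

- *a set $\mathcal U$ of $B^{dm}$ labels, with cubes $P_u\subset[0,1]^d$ of side $s$ at mutual distance at least $s$;*
- *a ball $O\subset\mathcal X$, with maps $\alpha:O\to\mathbb R^d$ and $\chi:O\to[0,1]$;*
- *a function $\mu_0$ and a labelling $\Lambda:\mathcal X^N\to\mathcal U\cup\{\emptyset\}$,*

*such that for every admissible $\Psi$, the function $\mu_\Psi=\mu_0+\kappa\mathbf 1_O\,\chi\cdot(\Psi\circ\alpha)$ is $L$-Lipschitz with values in $[1/4,3/4]$. Moreover, writing $\Psi^*$ for the maximum of $\Psi$ on $\bigcup_uP_u$ and $\operatorname{loss}(x)=(\mathrm{OPT}(\mu_\Psi)-f_{\mu_\Psi}(x))/\kappa$:*

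*(a) If $\Lambda(x)=\emptyset$, then $\operatorname{loss}(x)\ge r/4$.*

*(b) If $\Lambda(x)=u$, exactly one point $x_j$ lies in $O$, and $y=\alpha(x_j)$ satisfies $\operatorname{loss}(x)\ge\Psi^*-\Psi(y)+\operatorname{dist}(y,P_u)\ge0$.*

*(c) If $x$ and $x'$ differ in one player's point and both have labels in $\mathcal U$, then $\Lambda(x)=\Lambda(x')$.*

### 8.2 The Sharp Exponent

**Theorem 8.2 (Lower Bound with a Finite Seed).** *For $N\ge2d+1$ and $1\le Q\le T$,*
$$R^*(T,Q)\ge c\,T\,(QT)^{-\frac1{d+4-2/m}}.$$

By (a) and (c), independent players avoid the barriers only if the label in each round is nearly a deterministic function of the instance and seed. Low regret also forces the label frequencies to cover a large volume as the instance varies. They must therefore be sensitive to many parameters at once, and the team has too few samples to estimate all of those accurately. Appendix F gives the proof.

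Together with Theorem 7.1, this determines the exponent.

**Corollary 8.3 (Minimax Exponent).** *Let $0\le\gamma\le1/(d+3)$ and $Q=\lfloor T^\gamma\rfloor$. For every $N$,*
$$R^*(T,Q)=\tilde O\big(T^{\frac{d+3-\gamma}{d+4}}\big).$$
*For every smaller exponent $a$ there is $N_0$ such that, whenever $N\ge N_0$, we have $R^*(T,Q)\ge T^a$ for all large $T$.*

### 8.3 Coordinating First Does Not Suffice

A protocol has a *warm-up* of $T_0$ rounds if the players may exchange arbitrary messages and collide freely in those rounds, and are communication-free afterwards.

**Theorem 8.4 (Unlimited Shared Randomness).** *Let $N\ge4d+1$ and $\nu=d+2-1/m$. Every protocol with arbitrary shared randomness and a warm-up of at most $T^{1/(d+4)}$ rounds has worst-case regret at least*
$$c\,T^{\frac{d+2}{d+3+1/\nu}}.$$

This exponent is increasing in $\nu$ and equals $(d+1)/(d+2)$ at $\nu=d+1$. Since $m\ge2$, it exceeds the single-player exponent. The proof is in Appendix G.

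## 9 CONCLUSION

Against the best separated placement, coordination cannot be reduced to a short initial stage. Without shared randomness it costs two dimensions in the regret exponent for large teams, and no amount of shared randomness removes the cost entirely.

The exponent in Corollary 8.3 is sharp when $T\to\infty$ first and $N\to\infty$ afterwards. We have not determined it for a fixed team size or for longer seeds. Our protocol enumerates placements and obtains its offsets by the probabilistic method, so it is not computationally efficient. The case $d=1$ and radii above $1/(4N)$ are not treated.

## Appendix A: Related Work

The model is due to Chakraborty et al. (2026), and the benchmark is that of Rege et al. (2026). Our lower bounds contradict neither paper. The first uses a partition or a fixed packing as its benchmark, and the second communicates throughout the run. Collisions also serve as a coordination channel with finitely many arms (Boursier and Perchet, 2019), even when they appear only as zero rewards (Gan, 2026).

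Bubeck and Budzinski (2020) introduced collision-free learning with random decision boundaries. Under full information, they derandomized it by moving the boundaries over time. Bubeck et al. (2021) map nearby estimates to neighboring vertices of a tree whose actions are compatible. Our routes adapt that idea. The offsets are a form of perturbed leader (Kalai and Vempala, 2005), fixed by a union bound in the manner of Newman (1991).

Bubeck and Budzinski (2020) and Liu and Sellke (2022) prove lower bounds from a topological obstruction along a circle of instances. Agreement from independent samples is also the subject of replicable learning (Impagliazzo et al., 2022; Esfandiari et al., 2023). There, fixed-point theorems limit what is possible without shared randomness (Chase et al., 2023; Dixon et al., 2023). Our argument uses a fixed point to bound a Jacobian from below, then compares that Jacobian with the Fisher information of adaptive sampling. Computing with mechanical constraints is a classical theme (Kapovich and Millson, 2002), although Appendix E uses no result from that literature.

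## Appendix B: Proofs for Phase I

**Proof of Lemma 5.1.** Let $\mathcal A$ be a $(\rho\delta/3)$-net of size $O(\delta^{-d})$, and let $x$ be feasible. In each coordinate, the $N$ points divide $[0,1]$ into $N+1$ possibly degenerate intervals. The longest has length at least $1/(N+1)\ge2\rho$. Stretch the others by the factor $1+\delta$ and shorten the longest to compensate. It shrinks by at most $\delta$, and each coordinate moves by at most $\delta$.

Two points separated in some coordinate by the shortened interval end at distance at least $2\rho-\delta\ge(1+\delta)\rho$, because $\delta\le\rho/2$ for large $T$. Every other distance is multiplied by $1+\delta$. Rounding to $\mathcal A$ therefore preserves feasibility. Each point has moved by at most $(\sqrt d+1)\delta$, and Lipschitz continuity finishes the proof. ∎

**Proof of Lemma 5.2.** The $2N$ parking spots $(i/N,k,0,\dots,0)$, with $i\in[N]$ and $k\in\{0,1\}$, are more than $2\rho$ apart. Let $N$ of them form $x^{\rm home}$. Any point of $\mathcal X$ is within $\rho$ of at most one spot, which proves the last claim.

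It also follows that at least $N$ spots are farther than $\rho$ from every point of $x$. Move the points of $x^{\rm home}$ that are not on such spots to vacant ones, one at a time. Then move the $i$-th point to $x_i$, for $i=1,\dots,N$. Every intermediate placement is feasible. Pad the route with repetitions to length $2N$. ∎

**Proof of Lemma 5.3.** By Hoeffding's inequality, a given mean deviates from $\mu(a)$ by more than $\sqrt{2\log T/n}$ with probability at most $2T^{-4}$. There are $NKT$ means, and $2NK\le T^2$. The remaining slack absorbs the rounding error $1/T$. ∎

## Appendix C: Proofs for Phase II

### C.1 Proof of Proposition 6.1

Work on $\mathcal E$. Phase I has no collisions, and afterwards every $v_j(x)$ and $\hat v_j(x)$ is within $\varepsilon_0$ of $v^*(x)$.

*Each player's widths are valid for all players.* Suppose $x$ leads by $4(D+1+h)\varepsilon_0$ under $v_j$ in some block, with $h\ge1$. Then it leads by $4(D+1)\varepsilon_0$ under every $\hat v_k$. So everyone certifies $x$ at level $D+1$ and samples all its points. Consequently every player has at least $n_0+c_{j,h}(a)$ samples of $a$, and
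$$|\hat v_k(x)-v^*(x)|\le w_{j,h}(x)\qquad\text{for all }j,k,h,x.\tag{2}$$

*Levels differ by at most one.* Gaps under $v_j$ and $v_k$ differ by at most $4\varepsilon_0$. Hence $c_{j,h+1}\le c_{k,h}$ and $w_{j,h+1}\ge w_{k,h}$. Suppose $j$ certifies $x$ at level $h+1\ge2$. Applying (2) to both players gives
$$\operatorname{gap}_b^{\hat v_k}(x,y)>2h\big(w_{j,h+1}(x)+w_{j,h+1}(y)\big)\ge2h\big(w_{k,h}(x)+w_{k,h}(y)\big).$$
Thus every $k$ certifies the same $x$ at level $h$.

*No collisions occur.* Let $h$ be the highest level reached by any player. If $h\le1$, or nothing is certified, all select home. Otherwise each selects $x^{h-1}$ or $x^{h-2}$ on one common route. These placements differ in at most one point, and in each round the players use distinct indices. The joint action is therefore a permutation of one of the two, and is feasible.

*Clear blocks give agreement.* A lead by $2M\varepsilon_0=(8D+10)\varepsilon_0$ under $v^*$ is a lead by $(8D+8)\varepsilon_0$ under $v_j$. Hence $w_b^{v^*}\ge w_{j,D+1}$. In a clear block, (2) and $M-1\ge2(D+1)$ give (1) at level $D+1$ for every player. ∎

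### C.2 Proof of Proposition 6.2

Set
$$\lambda=24M\varepsilon_0,\qquad\tau=2\lambda(N+3)\log T,\qquad\Gamma=\log(4Q|\mathcal V|)=O(K\log T).$$
Take $G_{\sigma,b}(x)=\tau g_\sigma(x)+\lambda\omega_{\sigma,b}(x)$, where the $g$'s are standard exponential, the $\omega$'s are standard Gumbel, and all are independent. We show that a suitable realization exists.

**Step 1: size of the offsets.** We have $|\mathcal C|\le T^N$. By a union bound, with probability at least $1-3/T$, all these variables are at most $(N+3)\log T$ in absolute value. Then $|\lambda\omega|\le\tau/2$ and $|G|\le C\delta\log^{5/2}T$.

**Step 2: few placements can lead.** Fix $v$. Let $\ell_\sigma$ count the placements whose score $v+\tau g_\sigma$ is within $\tau$ of the maximum. On the event of Step 1, only these can ever lead under $v$.

Each score $Y$ satisfies $\Pr(Y>y+\tau)\ge e^{-1}\Pr(Y>y)$ for all $y$. Fix a set of $k<|\mathcal C|$ placements, condition on all other scores, and let $y$ be their maximum. Given that the $k$ scores all exceed $y$, they are all at most $y+\tau$ with probability at most $(1-1/e)^k$. Summing over the possible top-$k$ sets gives $\Pr(\ell_\sigma>k)\le(1-1/e)^k$.

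It follows that $\mathbb Ee^{\ell_\sigma/4}\le e^2$. By independence across seeds, with probability at least $1-e^{-\Gamma}$,
$$\sum_\sigma\ell_\sigma\le8Q+4\Gamma.\tag{3}$$

**Step 3: contested blocks are charged to widths.** Fix $v$ and $\sigma$. Condition on $g$ and the offsets of blocks before $b$, which determine $w_b^v$. Let $P$ be the distribution on $\mathcal C$ proportional to $\exp((v+\tau g_\sigma)/\lambda)$. Put
$$z(x)=Mw_b^v(x)/\lambda\le1/24,\qquad\bar z=\sum_xP(x)z(x).$$
Apply (F1) after lowering the score of $x$ by $\lambda z(x)$ and raising that of each $y\ne x$ by $\lambda z(y)$. Summing over $x$,
$$\Pr(b\text{ is clear})\ge\frac{\sum_xP(x)e^{-z(x)}}{\sum_yP(y)e^{z(y)}}\ge\frac{1-\bar z}{1+2\bar z}\ge1-3\bar z.$$
In the same way, $x$ leads by $2M\varepsilon_0$ with probability at least $e^{-1/12}P(x)\ge P(x)/2$. Any such block is clear.

Define $Z_b=1$ if $b$ is contested, $Z_b=-24z(x)=-w_b^v(x)/\varepsilon_0$ if $x$ leads by $2M\varepsilon_0$, and $Z_b=0$ otherwise. Since $1-e^{-a}\ge a/2$ on $[0,1]$,
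$$\mathbb E[e^{Z_b}\mid\text{past}]\le1+3(e-1)\bar z-6\bar z\le1.$$
Hence $\sum_{b\le T}Z_b\le\Gamma$ with probability at least $1-e^{-\Gamma}$.

**Step 4: summing the widths.** The three steps hold simultaneously for all $v$ and $\sigma$ with probability at least $1-3/T-1/4-1/4>0$. Fix such a realization.

The final counts $c(a)=c^v_{T+1}(a)$ sum to at most $NT$, and at most $N\ell_\sigma$ of them are nonzero. The negative terms $Z_b$ therefore have total magnitude
$$\frac1{\varepsilon_0}\sum_a\sum_{k=0}^{c(a)-1}\operatorname{rad}(k)\le\frac{2\sqrt{n_0}}N\sum_a\sqrt{c(a)}\le2\sqrt{n_0\ell_\sigma T}.$$
So at most $\Gamma+2\sqrt{n_0\ell_\sigma T}$ blocks are contested. Average over $\sigma$, using (3) and Jensen's inequality. ∎

## Appendix D: Global Regret Bounds

**Proof of Theorem 7.1.** If $Q>T$, reduce the seed modulo $T$. This leaves $\delta$ unchanged and gives each value probability at most $2/T$, so it costs a factor of at most two. Assume then that $Q\le T$.

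By Lemma 5.3 and Proposition 6.1, the protocol is collision-free, and the complement of $\mathcal E$ contributes at most $N$ to the regret. Phase I contributes at most $N^2Kn_0=O(\delta^{-d-2})$.

On $\mathcal E$, each round of a clear block costs $O(\delta\log^{5/2}T)$, by Lemma 5.1 and the bound on the offsets. Each contested block costs at most $N^2$. Proposition 6.2 now gives
$$R(T)\le C\Big(\delta^{-d-2}+T\delta\log^{5/2}T+\delta^{-d}\log T+\frac{\sqrt T}\delta+\sqrt{\frac{T\log T}{Q\,\delta^{d+2}}}\Big).$$
Since $\delta^{-d-3}\le T$ and $\delta^{-d-4}\le QT$, every term is $O(T\delta\log^{5/2}T)$. ∎

**Proof of Corollary 7.2.** Let $Q=\lceil T^{1/(d+3)}\rceil$. Player 1 privately draws $\sigma\in[Q]$. Give each other player $j$ a window of $Q$ rounds in which everyone stays at her own home point, except that player 1 visits $j$ in the $\sigma$-th round. Everyone now knows $\sigma$, at a cost of $O(Q)$. Apply Theorem 7.1. ∎

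## Appendix E: Proof of Proposition 8.1

One player, the root, holds $d$ real numbers in her position. Each number travels along a chain of touching players, and its leading digit is removed at each turn of the chain. Every digit thus becomes a large displacement somewhere in the team.

### E.1 Sites and pockets

For $i\in[d]$ and $a\in[m]$, let $n_{i,a}=\mathbf e_i$ for odd $a$ and $n_{i,a}=-\mathbf e_{i+1}$ for even $a$, with indices modulo $d$. Put $q_{i,0}=0$ and $q_{i,a}=q_{i,a-1}+2n_{i,a}$. These points are the *hubs*, and $0$ is the *root*. For $a\ge1$, the only positive coordinate of $q_{i,a}$ is the $i$-th, so the $d$ chains meet only at the root.

The *edge* $(i,a)$ has tail $q_{i,a-1}$, head $q_{i,a}$, and a *piston* at its midpoint. Add spare hubs $-2k\mathbf e_1$, $k=1,2,\dots$, until there are $N$ sites in all.

Hubs have no odd coordinate and pistons have exactly one. So a piston is at distance $1$ from its two hubs, and every other pair of sites is at distance at least $\sqrt2$.

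Let $o$ be the center of $\mathcal X$. The *pocket* of site $q$ is
$$\{o+\rho(q+\xi):\|\xi\|_2\le1/10\},$$
and $\xi$ is called the displacement. The pockets are disjoint and lie in the interior of $\mathcal X$, because $\rho\le1/(4N)$. Two players in one pocket collide. Players in different pockets can collide only if their sites are a piston and one of its hubs. Let $O$ be the root pocket.

### E.2 Contacts

For a unit vector $n$, write $\xi^\perp$ for the part of $\xi$ orthogonal to $n$, and set
$$g_n(\xi)=\langle\xi,n\rangle+\sqrt{1-\|\xi^\perp\|_2^2}-1 .$$
Consider an edge $e$ with direction $n$, whose tail, piston and head have displacements $\xi,\zeta_e,\xi'$. Its tail and head *readings* are
$$\alpha_e=g_n(\xi)/w_0,\qquad\beta_e=-g_{-n}(\xi')/w_0 .$$
Both vanish at zero displacement, with gradient $n/w_0$. The edges at any hub have mutually orthogonal directions. By the inverse function theorem, we can fix $w_0=w_0(d)\in(0,1/20]$ so that each hub can realize any readings in $[0,1]$ with a displacement of norm at most $1/20$.

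The piston avoids the tail exactly when
$$1+\langle\zeta_e-\xi,n\rangle>\sqrt{1-\|\zeta_e^\perp-\xi^\perp\|_2^2}.$$
The map $y\mapsto\sqrt{1-\|y\|_2^2}$ is $\frac12$-Lipschitz for $\|y\|_2\le1/5$. So this condition implies $\langle\zeta_e,n\rangle\ge w_0\alpha_e-\frac12\|\zeta_e^\perp\|_2$. Likewise, avoiding the head implies $\langle\zeta_e,n\rangle\le w_0\beta_e+\frac12\|\zeta_e^\perp\|_2$.

Together these give $\alpha_e-\beta_e\le\|\zeta_e^\perp\|_2/w_0$, and hence
$$|\beta_e-\alpha_e|\le\beta_e-\alpha_e+2\|\zeta_e^\perp\|_2/w_0.\tag{4}$$
Conversely, if $\alpha_e=\beta_e\in[0,1]$, a piston with $\zeta_e=w_0\alpha_en$ is at distance exactly $\rho$ from both hubs.

### E.3 The reward

The *digits* are $0,2,\dots,2B-2$. Digit $k$ has the interval $I(k)=[rk,r(k+1)]\subset[0,1]$, and distinct intervals are at least $r$ apart. A label $u$ assigns a digit to every edge. Its cube is
$$P_u=\prod_{i=1}^d\Big(\sum_{a=1}^mu_{i,a}r^a+[0,r^m]\Big).$$
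If two labels first differ along chain $i$ at position $a$, their cubes are at least $r^a\ge s$ apart in coordinate $i$.

Write $\operatorname{clip}$ for projection onto $[0,1]$. With minima taken over digits, define
$$\pi_{i,a}=\min_k\big|\beta_{i,a}-r(k+\operatorname{clip}\alpha_{i,a+1})\big|\quad(a<m),\qquad\pi_{i,m}=\min_k\operatorname{dist}(\beta_{i,m},I(k)).$$
Each $\pi_e$ depends only on the displacement of the head of $e$. Let $\alpha=(\alpha_{1,1},\dots,\alpha_{d,1})$ be the readings of the root, and put
$$U=\Psi(\alpha)-\sum_e\big(\beta_e-\alpha_e+2\|\zeta_e^\perp\|_2/w_0+\pi_e\big).$$
Every term depends on a single site, so $U=\sum_qU_q(\xi_q)$. Each $U_q$ is bounded by $A$ in absolute value and is $A$-Lipschitz, for a constant $A$ independent of $B$ and $\Psi$.

Let $H=NA+2$ and $\chi(\xi)=\min\{1,(2-20\|\xi\|_2)_+\}$. Define $\mu_\Psi=1/4$ outside the pockets, and inside them
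$$\mu_\Psi(o+\rho(q+\xi))=\tfrac14+\kappa\,\chi(\xi)\,(H+U_q(\xi)).$$
For a small constant $\kappa$, this is $L$-Lipschitz with values in $[1/4,3/4]$. It has the form stated in the proposition.

### E.4 Verification

Call a placement *seated* if it is feasible and has one player in each pocket. Its payoff is then at most $N/4+\kappa(NH+U)$. Put
$$W=\sum_e\big(|\beta_e-\alpha_e|+\pi_e\big),$$
and let $u$ consist of digits attaining the minima $\pi_e$.

Let $y_{i,m}$ be the point of $I(u_{i,m})$ nearest to $\beta_{i,m}$, and let $y_{i,a}=r(u_{i,a}+y_{i,a+1})$ for $a<m$. All these numbers lie in $[0,1]$, and $(y_{i,1})_i\in P_u$. We have
$$|\alpha_{i,a}-y_{i,a}|\le|\alpha_{i,a}-\beta_{i,a}|+\pi_{i,a}+r|\alpha_{i,a+1}-y_{i,a+1}|,$$
with the last term absent for $a=m$. Iterating gives $\operatorname{dist}(\alpha,P_u)\le W$. By (4) and admissibility,
$$U\le\Psi(\alpha)-W\le\Psi^*-W/2.\tag{5}$$

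In a placement that is not seated, at most $N-1$ non-colliding players are in pockets. Its payoff is at most
$$N/4+\kappa(N-1)(H+A)\le N/4+\kappa(NH-2).\tag{6}$$

Now take any point $y$ of any cube $P_u$. It arises from numbers $y_{i,a}$ satisfying the recursion above. Place the hubs so that $\alpha_{i,a}=\beta_{i,a}=y_{i,a}$, put the pistons in contact, and put spare hubs at their centers. Then all cutoffs $\chi$ equal one, $U=\Psi(y)$, and all distances are at least $\rho$. An arbitrarily small dilation about $o$ makes the placement feasible. With (5) and (6), this proves
$$\mathrm{OPT}(\mu_\Psi)=N/4+\kappa(NH+\Psi^*).$$

Set $\Lambda(x)=u$ if $x$ is seated and $W<r/2$, and $\Lambda(x)=\emptyset$ otherwise. In the first case, both $\alpha_e$ and $\beta_e$ are at distance less than $r/2$ from $I(u_e)$. So *either reading alone determines $u_e$*. In particular, $\Lambda$ is well defined, and it does not depend on $\Psi$.

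Property (a) follows from (5) and (6). Property (b) follows from (5) and $\operatorname{dist}(\alpha,P_u)\le W$. For (c), the player who moves must stay in her pocket. Each edge then has an end whose reading is unchanged, so all digits agree. ∎

## Appendix F: Proof of Theorem 8.2

### F.1 Independent players must be predictable

This subsection is also used in Appendix G. Put $\Delta=s/8$ and
$$\psi_u(y)=\big(1-2\operatorname{dist}(y,P_u)/s\big)_+ .$$
The sets $\{\psi_u>0\}$ are disjoint. For $\vartheta\in[-\Delta,\Delta]^{\mathcal U}$, the function $\Psi_\vartheta=\sum_u\vartheta_u\psi_u$ is $\frac14$-Lipschitz and equals $\vartheta_u$ on $P_u$. With $\vartheta^*=\max_u\vartheta_u$, property (b) gives
$$\Lambda(x)=u\quad\Longrightarrow\quad\operatorname{loss}(x)\ge\vartheta^*-\vartheta_u+\tfrac12\operatorname{dist}(y,P_u).\tag{7}$$
Note that $r\asymp\Delta^{1/m}$, $r\ge8\Delta$ and $|\mathcal U|\asymp\Delta^{-d}$.

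Fix a protocol under silent feedback. For a seed value and a round, write $p_u=\Pr(\Lambda(X_t)=u\mid\sigma)$, and define $p_\emptyset$ in the same way.

**Lemma F.1.** $\sum_{u\in\mathcal U}p_u^2\ge1-(N+1)p_\emptyset$.

*Proof.* Given $\sigma$, the players' trajectories are independent. Let $X'$ be an independent copy of $X_t$, and turn $X_t$ into $X'$ one player at a time. Each of the $N+1$ placements encountered has the law of $X_t$. With probability at least $1-(N+1)p_\emptyset$, all have labels in $\mathcal U$. By (c), the first and last labels then agree. ∎

Call $(\sigma,t)$ *undecided* if $\max_up_u<3/4$. The lemma shows that an undecided pair has $p_\emptyset>1/(4(N+1))$. By (a), its expected loss is at least
$$\frac r{16(N+1)}.\tag{8}$$

### F.2 Low regret forces a large Jacobian

Take $B$ even, let $J=|\mathcal U|/2$, and name the labels $(k,\pm)$ for $k\in[J]$. For $\theta\in\Theta=[-\Delta,\Delta]^J$, use the instance $\vartheta_{k,\pm}=\pm\theta_k$. Then $\vartheta^*=\|\theta\|_\infty$.

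Write the worst regret over $\Theta$ as $\kappa T\epsilon$, and suppose that $\epsilon\le\Delta/(16(N+1))$. By (8), the fraction $\eta(\theta)$ of undecided pairs satisfies
$$\eta(\theta)\le16(N+1)\epsilon/r\le1/8.\tag{9}$$

Choose a $C^1$ function $\varphi:[0,1]\to[0,1]$ that vanishes on $[0,1/2]$, equals one on $[3/4,1]$, and has $|\varphi'|\le8$. Let $\bar q_u(\theta)$ be the average of $\varphi(p_u)$ over all pairs $(\sigma,t)$, and define
$$F_k(\theta)=\bar q_{k,+}(\theta)-\bar q_{k,-}(\theta).$$
Given the seed and all private randomness, each binary observation sequence has probability equal to a product of $NT$ affine functions of $\theta$, with bounded coefficients. So each $p_u$ is a polynomial in $\theta$, and $F$ is $C^1$.

We have $\sum_u\bar q_u\ge1-\eta$ and $\varphi(p)\le2p$. For $\theta$ on the boundary of $\Theta$, (7) therefore gives
$$\langle\theta,F(\theta)\rangle=\Delta\sum_u\bar q_u-\sum_u\bar q_u(\vartheta^*-\vartheta_u)\ge\Delta(1-\eta)-2\epsilon\ge\Delta/2.\tag{10}$$

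Let $\|z\|_1<1/2$. By Brouwer's theorem, the map sending $\theta$ to the Euclidean projection of $\theta-F(\theta)+z$ onto $\Theta$ has a fixed point. There,
$$\langle z-F(\theta),\theta'-\theta\rangle\le0\qquad\text{for all }\theta'\in\Theta.$$
Taking $\theta'=0$ gives $\langle\theta,F(\theta)\rangle\le\langle\theta,z\rangle<\Delta/2$. By (10) the fixed point is interior, so $F(\theta)=z$.

The image of the interior of $\Theta$ thus contains the open $\ell_1$ ball of radius $1/2$, whose volume is $1/J!\ge J^{-J}$. By (F3), some interior $\theta$ satisfies
$$|\det DF(\theta)|\ge(2\Delta J)^{-J}.\tag{11}$$

### F.3 Limited information forces a small Jacobian

Fix this $\theta$. The mean reward has the form $\mu=\mu_0+\sum_l\theta_lh_l$, where $|h_l|\le1$ and $h_lh_{l'}=0$ for $l\ne l'$. With $Y_t^{(j)}$ denoting the observations, the score for $\theta_l$ is
$$S_l=\sum_{t,j}h_l(X_t^{(j)})\,\frac{Y_t^{(j)}-\mu(X_t^{(j)})}{\mu(X_t^{(j)})\,(1-\mu(X_t^{(j)}))}.$$
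Its summands are martingale differences. Hence $\mathbb E[S_lS_{l'}\mid\sigma]=0$ for $l\ne l'$, and $\sum_l\mathbb E[S_l^2\mid\sigma]\le6NT$. Define
$$\mathcal I_l=\frac TJ+\sum_{\sigma\in[Q]}\mathbb E[S_l^2\mid\sigma],\qquad\|z\|_*^2=\sum_l\frac{z_l^2}{\mathcal I_l}.$$
Then $\sum_l\mathcal I_l\le7NQT$.

Differentiating the likelihood gives $\partial_lp_u=\mathbb E[\mathbf 1\{\Lambda(X_t)=u\}S_l\mid\sigma]$. By Cauchy–Schwarz and orthogonality, $\langle z,\nabla p_u\rangle^2\le\sum_lz_l^2\mathcal I_l$ for every $z$. This means $\|\nabla p_u\|_*\le1$.

The derivative $\varphi'(p_u)$ is nonzero only when $1/2<p_u<3/4$. That happens only for undecided pairs, and then for at most one label. Therefore $\sum_k\|\nabla F_k\|_*\le8\eta$. Hadamard's inequality and two applications of the arithmetic–geometric mean inequality give
$$|\det DF|\le\prod_k\|\nabla F_k\|_*\prod_l\sqrt{\mathcal I_l}\le\Big(\frac{8\eta}J\sqrt{\frac{7NQT}J}\Big)^J.$$
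Comparing with (11),
$$\eta\ge\frac1{16\Delta}\sqrt{\frac J{7NQT}}.$$

Combine this with (9). Allowing also for the case $\epsilon>\Delta/(16(N+1))$, we obtain
$$\epsilon\ge c\min\Big\{\Delta,\ \Delta^{1/m-1-d/2}(QT)^{-1/2}\Big\}.$$
Let $B$ be the least even integer that is at least $(QT)^{1/(m(d+4)-2)}$. Both terms then have order $(QT)^{-1/(d+4-2/m)}$. ∎

## Appendix G: Proof of Theorem 8.4

A cube that is tied for best must be searched for a hidden peak, whereas a worse cube must be abandoned. We bound the cost of agreeing on where one behavior changes into the other.

We first treat protocols without a warm-up. Keep the notation of F.1, now with an arbitrary seed. Let $\kappa\mathcal R$ be the worst regret over admissible $\Psi$ with $|\Psi|\le\Delta$. Choose $B$ so that $\Delta^{-\nu-(\nu+1)/(d+2)}\asymp T$, and put
$$k=\lceil r/\Delta^3\rceil,\qquad S=\lceil r/\Delta\rceil,\qquad\varepsilon=\Delta/S .$$
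Then $Sk\varepsilon^2\le2$. Since $m\ge2$, we have $S\to\infty$. For large $T$, it follows that $Nk\varepsilon^2<1/96$, and also $k\le T/4$.

Fix one label $u_0$ with $\vartheta_{u_0}=0$. For the others, let $\vartheta_u=-\varepsilon i_u$ with independent $i_u$. The law of each $i_u$ is the equal mixture of a point mass at $0$, a point mass at $S$, and the uniform law on $\{0,\dots,S-1\}$. Thus $\vartheta^*=0$. Sums over $u$ below exclude $u_0$.

A round *probes* $u$ if some player is at a point of $O$ where $\psi_u\circ\alpha>0$. Given $(\sigma,\vartheta)$, define:

- $A_u$, the set of rounds with $p_u>1/2$, and $a_u=\min\{|A_u|,k\}$;
- $D_u$, the number of rounds in $A_u$ with $p_u<3/4$;
- $E_u$, the expected number of rounds outside $A_u$ that probe $u$.

### G.1 Three budgets

Averaging over $(\sigma,\vartheta)$, we have
$$\sum_u\mathbb ED_u\le\frac{C\mathcal R}r,\qquad\sum_u\mathbb E[a_u\mid i_u=S]\le\frac{6\mathcal R}\Delta,\qquad\sum_u\mathbb EE_u\le\frac{C\mathcal R}\Delta.\tag{12}$$
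The first bound follows from (8). The second follows from (7): when $i_u=S$, label $u$ contributes at least $\Delta/2$ to the expected loss of each round in $A_u$.

For the third, a probe counted by $E_u$ falls into one of three cases.

1. The round has label $\emptyset$. It probes at most $N$ labels and has loss at least $r/4$.
2. It has another label $u'\in\mathcal U$. It probes only $u$, and its root reading is farther than $s/2$ from $P_{u'}$. By (7), its loss is at least $2\Delta$.
3. It has label $u$, although $p_u\le1/2$. Summed over $u$, this has probability at most $2\sum_{u'\in\mathcal U}p_{u'}(1-p_{u'})\le2(N+1)p_\emptyset$, by Lemma F.1.

Each case contributes $O(\mathcal R/\Delta)$ in total.

### G.2 Lowering one cube

Let $a_u'$ be the value of $a_u$ after $i_u<S$ is increased by one, with everything else fixed. We claim that
$$a_u-a_u'\le D_u+96Nk\varepsilon^2E_u.\tag{13}$$
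This is immediate if $a_u=0$ or $96N\varepsilon^2E_u>1$. Otherwise, consider the history before the $a_u$-th round of $A_u$. It contains at most $N(k+E_u)$ expected samples affected by the change. By (F2), its law changes by less than $1/4$ in total variation. So each of the first $a_u$ rounds of $A_u$ that has $p_u\ge3/4$ remains in $A_u$, proving (13).

Sum (13) over $i_u=0,\dots,S-1$, noting that each value has prior probability at least $1/(3S)$. Then sum over $u$ and use (12):
$$\sum_u\mathbb E[a_u+E_u\mid i_u=0]\le C\mathcal R\Big(\frac1\Delta+\frac Sr+\frac{Sk\varepsilon^2}\Delta\Big)\le\frac{C'\mathcal R}\Delta.\tag{14}$$

### G.3 Hiding a peak

Let $h=c_0(\Delta^{d+3}/r)^{1/(d+2)}\le\Delta$. The cube $P_u$ contains $Z=\lfloor\Delta/h\rfloor^d$ subcubes of side $8h$ with disjoint interiors. Choose the constant $c_0$ small enough that $2Nkh^2/Z\le1/48$.

Suppose $i_u=0$. For a subcube with center $z$, add the peak $(h-\|y-z\|_\infty/4)_+$ to $\Psi_\vartheta$. The result is admissible, is bounded by $\Delta$ in absolute value, and has $\Psi^*=h$. By (a) and (b), every round that does not probe $u$ now has loss at least $h$.

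Condition on $(\sigma,\vartheta)$ with $a_u+E_u<k$. Without the peak, fewer than $k$ rounds probe $u$ in expectation. So at least half the subcubes receive at most $2Nk/Z$ expected samples. Adding the peak in such a subcube changes the law of the history by at most $1/4$, by (F2). The expected fraction of rounds probing $u$ is then at most $k/T+1/4\le1/2$.

Averaging over the subcube, the seed and the other coordinates of $\vartheta$ gives
$$\mathcal R\ge\frac{Th}4\Pr(a_u+E_u<k\mid i_u=0).$$
Hence either $\mathcal R\ge Th/8$, or every summand on the left of (14) is at least $k/2$. In both cases,
$$\mathcal R\ge c\min\{Th,\ |\mathcal U|k\Delta\}\asymp\min\big\{T\Delta^{\frac{\nu+1}{d+2}},\ \Delta^{-\nu}\big\}\asymp T^{\frac{d+2}{d+3+1/\nu}}.$$

### G.4 Removing the warm-up

Suppose the protocol has a warm-up of $T_0\le T^{1/(d+4)}$ rounds. As in Section 3.2, we may assume silent feedback afterwards. Build a new protocol whose seed contains a complete simulated warm-up under $\mu_0$. Its players wait at home for $T_0$ rounds and then continue from their simulated states.

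If $|\Psi|\le\Delta$, the law of the simulated warm-up has density at most $(1+4\Delta)^{NT_0}$ with respect to the law of the true warm-up under $\mu_\Psi$. Since $\nu+(\nu+1)/(d+2)<d+4$, we have $T_0\Delta=O(1)$, so this density is bounded by a constant.

Losses are nonnegative. On these instances, the new protocol's regret is therefore at most $NT_0$ plus a constant multiple of the original regret. It has no warm-up, so the bound of G.3 applies to it. As $NT_0$ is of lower order, the theorem follows. ∎
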